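# The Price of Eliciting Unobservable Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expert privately observes a sequence of signals about a finite-valued outcome and sends a report at each of $T$ dates. Chambers and Lambert showed that payments based only on the reports and the outcome can make full disclosure of his dynamic beliefs a strict best response. How large must the payments be if he has outside interests worth one unit, and his reports must lead to $\varepsilon$-optimal actions in every dynamic decision problem with payoffs in $[0,1]$? Suppose the successive signals, the last being the outcome, take $s_1,\dots,s_T$ values. For fixed $T$ and $\varepsilon\le 1/16$, and under a balance condition that equal alphabets satisfy, the answer is $\varepsilon^{-2}\prod_t\ln s_t$, up to constants and a power of $\ln(1/\varepsilon)$. The lower bound applies to all protocols, and a strategyproof protocol attains the upper bound. If the signals can be audited, the product is replaced by a sum. For a sufficiently small fixed $\varepsilon$, one private bit per date already requires payments of $\exp(\Omega(T/\ln T))$, against $O(T)$ with audits. With unrestricted signals and $T\ge3$, the required payments form a tower of $T-3$ exponentials in a power of $1/\varepsilon$.

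## 1 Introduction

The theory of proper scoring rules tells us two things about a single forecast: that it can be elicited, and at what price. An expert may have reasons of his own to shade his report, so a strict preference for the truth helps only if it is strong enough. With $n$ outcomes, payments of order $\varepsilon^{-2}\ln n$ per unit of outside interest ensure that no user of the forecast loses more than $\varepsilon$.

Chambers and Lambert (2014, 2021) extend the first of these facts to an expert who learns privately over time. Their protocols elicit his beliefs about the outcome, his beliefs about those future beliefs, and so on, which is all the information a dynamic decision maker needs. They observe that a protocol can be scaled up to overcome a conflict of interest, but they leave the scale aside, and their Stone–Weierstrass argument gives no estimate of it. This paper takes up the question. *How much must be at stake for the reports of an expert who learns privately to be reliable, whatever his information and whatever dynamic decision they are used for?*

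For concreteness, think of a geologist who issues periodic bulletins on a mineral prospect. Lenders, suppliers and landowners use the bulletins to decide when to commit and when to wait. The agency that pays him does not know their problems and cannot interpret his field data. It will learn only what the final drilling shows. The geologist may gain a little from influencing some reader, and the agency wants a contract under which no reader can be much harmed.

We call the smallest range of payments that achieves this the *price* of elicitation. Measure the capacity of a signal by the logarithm of the number of values it can take. Our main finding is that **capacities add when signals can be audited and multiply when they are private.** We prove four results.

1. For a fixed horizon, $\varepsilon\le1/16$ and balanced alphabets, the price is $\varepsilon^{-2}\prod_t\ln s_t$, up to constants and a power of $\ln(1/\varepsilon)$ (Theorem 1).
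2. If all alphabets have size $s$ and exactly $k$ interim signals cannot be audited, the price is $\varepsilon^{-2}(\ln s)^{k+1}$, in the same sense (Theorem 2).
3. With a binary outcome, binary signals and $\varepsilon$ below a very small absolute constant, the price is exponential in $T$, up to logarithmic factors in the exponent. With audits it is at most linear (Theorem 3).
4. With no restriction on the signals, as in Chambers and Lambert's model, and a fixed finite outcome set, the price is polynomial in $1/\varepsilon$ for three reporting dates. Each further date adds one exponential (Theorem 4).

These are worst-case statements about protocols that must serve every decision problem. A single client with a known problem needs stakes of only $1/\varepsilon$: she can delegate to the expert and pay him a multiple of her payoff. What we price is the general-purpose character of beliefs, which is the reason for eliciting them.

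Section 2 explains the product in a two-date example. Section 3 gives the model. Section 4 proves the main theorem, and Section 5 proves the other three. Section 6 discusses earlier work and Section 7 concludes. Three elementary lemmas are proved in the Appendix.

## 2 A simple example: two reporting dates

This section is informal. One of $N$ sites holds ore, and the geologist reports today and tomorrow.

Consider tomorrow first. He will hold a shortlist of equally likely sites. It takes about $\ln N$ steps to go from the full list to a single site, if each step shortens the list by a constant factor. Each step matters to some client, so it must raise his expected pay by at least a constant on average. Otherwise he could send the less informed report at almost no cost. This is why a single forecast has a price of order $\ln N$.

Now let the total range of payments be $W$. Some step, say from a list $A$ to one of its sublists $A_1,\dots,A_N$, raises expected pay by only about $W/\ln N$. We can arrange that these $N$ sublists overlap little, so that clients care which of them obtains.

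Turn to today, and suppose the geologist knows that tomorrow he will hold one of $A_1,\dots,A_N$. He may have no idea which one, he may know exactly, or he may be anywhere in between. There are again about $\ln N$ steps between the extremes, and each matters to a client who must decide today whether to keep an option open.

The key point is that *all these steps must be paid out of the reward for the one step found above*. A geologist who already knows $A_i$ earns what a holder of $A_i$ earns. One who has no idea earns at least what a holder of $A$ earns, because he is free to ignore tomorrow's signal. So $W/\ln N$ must be at least of order $\ln N$, and $W$ at least of order $(\ln N)^2$.

If tomorrow's signal could be audited, the agency could pay separately for predicting it, and the two costs would add.

## 3 Model

There are $T$ reporting dates. Between dates $t$ and $t+1$ a signal $Z_t$ is realized in a set of size $s_t\ge2$. The last signal $Z_T=X$ is the public outcome. It lies in a set $\mathcal X$ of size $n=s_T$. The signals $Z_1,\dots,Z_{T-1}$ are seen only by a risk-neutral expert. We identify the expert with the joint law $P$ of $(Z_1,\dots,Z_T)$, which is arbitrary and known only to him.

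A *protocol* consists of a measurable message space for each date and a bounded measurable payoff rule $\Pi(a_1,\dots,a_T,x)$. Its *stakes* are $\sup\Pi-\inf\Pi$. Secret randomization by the administrator is covered by taking expectations.

A *strategy* chooses each message $a_t$ as a function of $Z_1,\dots,Z_{t-1}$, possibly with independent randomization. Let $V(P)$ be the supremum of the expert's expected payoff over strategies. The *loss* of a strategy is the amount by which it falls short of $V(P)$.

A *decision problem* $D$ consists of a finite action set for each date and a payoff in $[0,1]$ that depends on the actions and on $X$. Let $w(D,P)$ be its value to someone who knows $P$ and sees the signals. A client sees only the messages. Her *policy* chooses her date-$t$ action as a function of $a_1,\dots,a_t$, possibly with independent randomization. Her *regret* is $w(D,P)$ minus her expected payoff.

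**Definition 1.** A protocol is *$\varepsilon$-reliable* if every decision problem has a policy whose regret is at most $\varepsilon$, for every expert $P$ and every strategy with loss at most $1$. The *price* $\Gamma(s_1,\dots,s_T;\varepsilon)$ is the infimum of the stakes of $\varepsilon$-reliable protocols.

If the expert also receives a private benefit in $[0,1]$, depending in any way on messages, actions and signals, his best responses have loss at most $1$. Reliability therefore protects clients against all such interests. For benefits in $[0,b]$, multiply the payments by $b$.

**Belief trees.** Let $\Delta^0=\mathcal X$, and let $\Delta^k$ be the set of Borel probability measures on $\Delta^{k-1}$. Give $\Delta^0$ the discrete metric $d_0$. Give $\Delta^k$ the transport metric
$$d_k(p,q)=\inf \mathsf E\,d_{k-1}(\xi,\xi'),$$
where the infimum is over couplings of $\xi\sim p$ and $\xi'\sim q$. Then $d_k\le1$, and $d_1$ is the total variation distance $\mathrm{TV}$. We drop the subscript when it is clear.

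The expert's *belief tree* $p_t\in\Delta^{T-t+1}$ is defined backwards: $p_{T+1}=X$, and $p_t$ is the law of $p_{t+1}$ given $Z_1,\dots,Z_{t-1}$. Thus $p_t$ is supported on at most $s_t$ points.

A protocol is *strategyproof* if its date-$t$ messages are trees in $\Delta^{T-t+1}$ and, after every history, the true tree is the unique optimal report. We use one result of Chambers and Lambert (2014, Theorem 1): *for every $T$ there is a strategyproof protocol with payoffs in $[0,1]$.*

**Menus.** We also use their instruments. A menu of order $0$ is a security $m:\mathcal X\to\mathbb R$, with value $\pi(m,x)=m(x)$. A menu $M$ of order $k\ge1$ is a nonempty finite family of menus of order $k-1$. For $p\in\Delta^k$ and $m\in M$, put
$$\langle m,p\rangle=\int\pi(m,\xi)\,dp(\xi),\qquad \pi(M,p)=\max_{m\in M}\langle m,p\rangle,\qquad L_M(p,m)=\pi(M,p)-\langle m,p\rangle .$$
The *payoffs* of a menu are the values taken by the securities it ultimately contains. Menus of equal order are added recursively, by $M+M'=\{m+m':m\in M,\ m'\in M'\}$. They are multiplied by positive numbers and shifted by constants in the same way. Values add, scale and shift accordingly.

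Two facts will be used. First, if the payoffs of $M$ lie in $[0,1]$, then by induction $\langle m,\cdot\rangle$ and $\pi(M,\cdot)$ are $1$-Lipschitz.

Second, suppose a fixed menu $M_t$ of order $T-t+1$ is held at date $t$. At each date $u\ge t$, some $M_{u+1}\in M_u$ is selected using only past signals and independent randomization. Since $p_u$ is the conditional law of $p_{u+1}$, telescoping gives
$$\mathsf E\,\pi(M_t,p_t)-\mathsf E\,M_{T+1}(X)=\sum_{u=t}^T\mathsf E\,L_{M_u}(p_u,M_{u+1}).\tag{1}$$
In particular, a decision problem $D$ can be viewed as a menu of order $T$ with payoffs in $[0,1]$, and $w(D,P)=\pi(D,p_1)$.

## 4 Main results

Call the alphabets *balanced* if $\ln s_{t-1}\le\sqrt{s_t}$ for $t=2,\dots,T$. Equal alphabets are balanced.

**Theorem 1.** *For every $T$ there are constants $c_T,C_T>0$ such that, for all balanced alphabets and all $0<\varepsilon\le1/16$,*
$$\frac{c_T}{\varepsilon^2}\prod_{t=1}^T\ln s_t\ \le\ \Gamma(s_1,\dots,s_T;\varepsilon)\ \le\ \frac{C_T\,(\ln\frac1\varepsilon)^{2(T-1)}}{\varepsilon^2}\prod_{t=1}^T\ln s_t .$$
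*The upper bound does not need balance. It is attained by a strategyproof protocol whose reports the clients take at face value.*

The lower bound needs some such condition. By Theorem 4, the price stays bounded when $T$, $n$ and $\varepsilon$ are fixed and the interim alphabets grow.

### 4.1 A class of reliable protocols

The protocols make the expert choose a code. At each date he selects a code for describing his next choice, and he is later rewarded for using short codewords. The best code is matched to the distribution of that next choice, so the code reveals his belief about it. The reward distorts the next choice, but only by an amount that we control. To obtain the rate $\varepsilon^{-2}$, the codeword describes the choice at several resolutions, from coarse to fine.

The property that passes from one date to the preceding one is the following.

**Definition 2.** A menu $M$ of order $k$ is *$\eta$-accurate on* $\mathcal S\subseteq\Delta^k$ if
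$$d(p,q)\le\eta+\sqrt{L_M(p,m)}+\sqrt{L_M(q,m)}\qquad\text{for all }p\in\mathcal S,\ q\in\Delta^k,\ m\in M.$$

**Lemma 1.** *For each $t$, let $M^t$ be a menu of order $T-t+1$ with payoffs in $[0,W_t]$. Suppose it is $\varepsilon/(4T)$-accurate on a set that almost surely contains $p_t$, for every expert. Then there is an $\varepsilon$-reliable strategyproof protocol with stakes at most $1+16T\varepsilon^{-2}\sum_tW_t$.*

*Proof.* Let $B=16T/\varepsilon^2$. At date $t$ the expert reports a tree $q_t$, and the menu $BM^t$ is added to his holdings. The administrator then exercises each menu he holds optimally for $q_t$, breaking ties in a fixed order. The expert receives the resulting securities, plus the payoff of a strategyproof protocol with values in $[0,1]$.

Truthful reporting is optimal in every component after every history, and uniquely so in the last component. Hence the sum is strategyproof, and its stakes are as claimed.

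Take a strategy with loss at most $1$, and let $m_t\in M^t$ be the element selected at date $t$. By (1),
$$\sum_t\mathsf E\,L_{M^t}(p_t,m_t)\le1/B.$$
Also $L_{M^t}(q_t,m_t)=0$. Accuracy and the Cauchy–Schwarz inequality give
$$\sum_t\mathsf E\,d(p_t,q_t)\le\frac\varepsilon4+\sqrt{T/B}=\frac\varepsilon2 .$$
Let the client exercise her decision problem optimally for $q_t$ at each date. By the Lipschitz property, her date-$t$ term in (1) is at most $2\,\mathsf E\,d(p_t,q_t)$. Her regret is therefore at most $\varepsilon$. ∎

To build accurate menus we need two lemmas, both proved in the Appendix. The first gives a logarithmic score whose range depends on the number of possible messages of a given expert, and not on the size of the whole message set. Write $h(s)=1+\ln(1+s)$, and note that $h(s)\le4\ln s$ for $s\ge2$.

**Lemma 2.** *Let $s\ge2$ be a real number. For distributions $\rho,\nu$ on a finite set, define*
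$$R(\nu,y)=\ln(1+s\nu(y))+\frac1s\sum_z\ln(1+s\nu(z)),\qquad K(\rho,\nu)=\sum_y\rho(y)\,[R(\rho,y)-R(\nu,y)].$$
*Then $0\le R\le h(s)$ and $K\ge0$. If $\rho$ is supported on at most $s$ points, then for all $\rho'$ and $\nu$,*
$$\mathrm{TV}(\rho,\rho')\le\sqrt{6K(\rho,\nu)}+\sqrt{6K(\rho',\nu)} .$$

**Lemma 3.** *Let $\rho,\rho'$ be distributions on $Y^J$, with $Y$ finite. Let $\rho_j,\rho'_j$ be the laws of the first $j$ coordinates. There is a coupling of $\rho$ and $\rho'$ under which, for every $j$, the prefixes of length $j$ differ with probability $\mathrm{TV}(\rho_j,\rho'_j)$.*

Fix $\theta\in(0,1/2]$ and an integer $J\ge1$, and put $\delta=\theta^{2J}/4$. We make menus finite by the following observation. Any family of functions from an $N$-point set to $[0,H]$ has a subfamily of size at most $(1+H/\delta)^N$ that approximates every member uniformly within $\delta$. To find it, keep one member from each occupied cell of a grid. We call such a subfamily a *net*.

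**The last date.** Apply Lemma 2 on $\mathcal X$ with $s=n$, and let $M$ be a net of the securities $6R(\nu,\cdot)$. For the element $m$ indexed by $\nu$ and any $q\in\Delta^1$, we have $6K(q,\nu)\le L_M(q,m)+\delta$. Since $2\sqrt\delta=\theta^J$, this menu is $\theta^J$-accurate on $\Delta^1$. Its payoffs lie in $[0,6h(n)]$, and it has at most $(1+6h(n)/\delta)^n$ elements.

**Earlier dates.** The next lemma adds one date and multiplies the stakes by a factor proportional to the capacity of one signal.

**Lemma 4.** *Let $Y$ be a menu of order $k-1\ge1$ with payoffs in $[0,W]$, where $W\ge1$, and suppose $Y$ is $\eta$-accurate on $\mathcal S$. Let $s\ge2$ and $h=h(s)$. There is a menu $M$ of order $k$ with the following properties.*

*(a) Its payoffs lie in $[0,\,40J^2hW/\theta^2]$, and it has at most $(1+8Jh/\delta)^{|Y|^J}$ elements.*

*(b) It is $(\eta+2\theta^J)$-accurate on the set of trees supported on at most $s$ points of $\mathcal S$.*

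*(c) If $\mathcal S=\Delta^{k-1}$ and $s\ge|Y|^J$, it is $(\eta+2\theta^J)$-accurate on $\Delta^k$.*

*Proof.* Put
$$\lambda_j=6J\theta^{2j-2},\qquad\kappa=36Jh/\theta^2 .$$
Since $\theta\le 1/2$, we have $\sum_{i\ge j}\lambda_i\le8J\theta^{2j-2}$.

A *code* is a tuple $\nu=(\nu_1,\dots,\nu_J)$ in which $\nu_j$ is a distribution on $Y^j$. For a word $y=(y_1,\dots,y_J)\in Y^J$, define the bonus
$$b_\nu(y)=\sum_{j=1}^J\lambda_j\,R\big(\nu_j,(y_1,\dots,y_j)\big)\in[0,8Jh].$$
Each code determines a menu of order $k-1$,
$$m_\nu=\{\kappa(y_1+\dots+y_J)+b_\nu(y):y\in Y^J\}.$$
Let $M$ consist of the menus $m_\nu$ as $b_\nu$ ranges over a net of the bonus functions. Its payoffs are nonnegative and at most $J\kappa W+8Jh\le40J^2hW/\theta^2$. This proves (a).

Now fix $m_\nu\in M$. For $\xi\in\Delta^{k-1}$, let $y(\xi)$ be the first word, in a fixed order, that maximizes $\kappa\sum_j\langle y_j,\xi\rangle+b_\nu(y)$. This is a Borel function of $\xi$. For $q\in\Delta^k$, let $\rho^q_j$ be the law of the first $j$ letters of $y(\xi)$ when $\xi\sim q$.

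*Step 1: a prefix locates the next tree.* Replace the letter $y_j(\xi)$ by an element of $Y$ that is optimal for $\xi$. This gains $\kappa L_Y(\xi,y_j(\xi))$, and it affects only the bonus terms of index at least $j$. Since $y(\xi)$ is optimal,
$$L_Y(\xi,y_j(\xi))\le\frac{8Jh\,\theta^{2j-2}}{\kappa}\le\frac{\theta^{2j}}4 .$$
Hence, if $\xi\in\mathcal S$ and the words $y(\xi)$ and $y(\xi')$ share their first $j$ letters, accuracy of $Y$ gives
$$d(\xi,\xi')\le\eta+\theta^j.\tag{2}$$
This also holds for $j=0$, because $d\le1$.

*Step 2: a good code matches the distribution of words.* Let $q\in\Delta^k$. The net contains a bonus within $\delta$ of that of the code $(\rho^q_1,\dots,\rho^q_J)$. An expert with tree $q$ can choose the corresponding element of $M$ and continue to use the words $y(\xi)$. Comparing this with $m_\nu$ gives
$$\sum_j\lambda_jK(\rho^q_j,\nu_j)\le L_M(q,m_\nu)+\delta .$$
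By the Cauchy–Schwarz inequality and the definition of $\lambda_j$,
$$\sum_j\theta^{j-1}\sqrt{6K(\rho^q_j,\nu_j)}\le\sqrt{L_M(q,m_\nu)}+\theta^J/2.\tag{3}$$

*Step 3: summing over resolutions.* Let $p$ be as in (b) or (c), and let $q$ be arbitrary. In both cases each $\rho^p_j$ is supported on at most $s$ points.

Couple the words under $p$ and $q$ by Lemma 3. Then draw $\xi\sim p$ and $\xi'\sim q$ conditionally on their words. By (2), $d(\xi,\xi')\le\eta+\theta^{j-1}$ if the words first differ at letter $j$, and $d(\xi,\xi')\le\eta+\theta^J$ if they agree. Therefore
$$d(p,q)\le\eta+\theta^J+\sum_j\theta^{j-1}\,\mathrm{TV}(\rho^p_j,\rho^q_j).$$
Bound each total variation distance by Lemma 2, and apply (3) to both $p$ and $q$. This gives
$$d(p,q)\le\eta+2\theta^J+\sqrt{L_M(p,m_\nu)}+\sqrt{L_M(q,m_\nu)}.\qquad∎$$

**Proposition 1.** *For all alphabets and all $\varepsilon\in(0,1)$, there is an $\varepsilon$-reliable strategyproof protocol with stakes at most*
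$$\frac{800\,T\,(640J^2)^{T-1}}{\varepsilon^2}\prod_{t=1}^T\ln s_t,\qquad\text{where }J=\lceil\log_2(8T^2/\varepsilon)\rceil .$$

*Proof.* Take $\theta=1/2$. Let $M^T$ be the last-date menu, and obtain $M^t$ from $M^{t+1}$ by Lemma 4 with $s=s_t$. By part (b) and induction, $M^t$ is $2T\theta^J$-accurate on a set containing every possible $p_t$. Moreover $2T\theta^J\le\varepsilon/(4T)$.

We may take $W_T=24\ln n$ and $W_t=640J^2(\ln s_t)W_{t+1}$. Then $\sum_tW_t\le2W_1$, and Lemma 1 gives the bound. ∎

This proves the upper bound of Theorem 1.

### 4.2 A lower bound for all protocols

Fix an $\varepsilon$-reliable protocol, and fix a default value for each signal. A law $\mu$ of $(Z_t,\dots,Z_T)$ defines an expert whose earlier signals take their default values. Write $v_t(\mu)$ for his value under the protocol, and $w(D,\mu)$ for the value of a decision problem under his information.

The function $v_t$ is convex, because it is a supremum of linear functions. Privacy enters through one further property. If $t'<t$ and a law $\mu'$ of $(Z_{t'},\dots,Z_T)$ has marginal $\mu$ on $(Z_t,\dots,Z_T)$, then
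$$v_{t'}(\mu')\ge v_t(\mu),\quad\text{with equality if }(Z_{t'},\dots,Z_{t-1})\text{ is constant under }\mu'.\tag{4}$$
The inequality holds because the expert can act as if those signals took their default values. When they are constant, each of the two experts can imitate the other.

A decision problem *starts at $t$* if it offers no choice before date $t$. Write $[N]=\{1,\dots,N\}$, and let $U_A$ be the uniform distribution on $A$.

**Definition 3.** Let $N\ge2$ be a power of two and let $\gamma>0$. A *$(t,N,\gamma)$-simplex* consists of laws $\mu_1,\dots,\mu_N$ of $(Z_t,\dots,Z_T)$, a number $a$, and decision problems $D_A$, $A\subseteq[N]$, starting at $t$, such that
$$w\Big(D_A,\sum_i\alpha_i\mu_i\Big)=a+\gamma\,\alpha(A)\qquad\text{for every distribution }\alpha\text{ on }[N].$$
With $\Phi(\alpha)=v_t(\sum_i\alpha_i\mu_i)$, its *gap* is $\frac1N\sum_iv_t(\mu_i)-\Phi(U_{[N]})$.

The index $i$ behaves like an outcome on which clients can place bets of size $\gamma$. The gap is what the protocol pays for knowing that index in advance, and it never exceeds the stakes.

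For example, point masses on $N$ distinct outcomes form a $(T,N,1)$-simplex, in which $D_A$ pays $1$ when the outcome has its index in $A$. We call this the *outcome simplex*.

We first show that no simplex can have a small gap.

**Lemma 5.** *If $\varepsilon\le\gamma/8$, the gap $g$ of a $(t,N,\gamma)$-simplex satisfies*
$$g\ge\frac{\gamma^2\log_2N}{128\,\varepsilon^2}.$$

*Proof.* Halve $[N]$ repeatedly until only singletons remain. Over these $\log_2N$ rounds, the average of $\Phi(U_A)$ over the cells $A$ increases by $g$. So some cell $A$, with halves $A'$ and $A''$, satisfies
$$\Phi(U_{A'})+\Phi(U_{A''})-2\Phi(U_A)\le\frac{2g}{\log_2N} .$$
Let $\ell$ be the largest integer strictly below $\gamma/(4\varepsilon)$. Then $\ell\ge\gamma/(8\varepsilon)\geq 1$. For $j=0,\dots,2\ell$, put
$$\alpha^j=\tfrac j{2\ell}U_{A'}+\big(1-\tfrac j{2\ell}\big)U_{A''},\qquad\phi_j=\Phi(\alpha^j).$$
The second differences $e_j=\phi_{j+1}-2\phi_j+\phi_{j-1}$ satisfy
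$$\phi_0+\phi_{2\ell}-2\phi_\ell=\sum_{j=1}^{2\ell-1}\min(j,2\ell-j)\,e_j ,$$
and the weights sum to $\ell^2$. It suffices to show that every $e_j\ge1$, for then $g\ge\frac12\ell^2\log_2N$.

Suppose $e_j<1$. Choose a pure strategy $\sigma$ whose loss for the expert $\alpha^j$ is less than $(1-e_j)/2$. Its expected payoff is linear in $\alpha$, so its losses for the experts $\alpha^{j-1}$ and $\alpha^{j+1}$ sum to less than $1$. Under $\sigma$ these two experts send the same messages through date $t$, since their signals before $Z_t$ take the default values.

Consider the client who chooses at date $t$ between the problem $D_{A'}$ and the sure payoff $a+\gamma j/(2\ell)$. The first choice is right for $\alpha^{j+1}$ and the second for $\alpha^{j-1}$, and a mistake costs at least $\gamma/(2\ell)$. Any policy makes a mistake with probability at least $1/2$ against one of the two experts. Its regret is then at least $\gamma/(4\ell)>\varepsilon$, which contradicts reliability. ∎

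Next we show that each simplex gives rise to an earlier one with a much smaller gap. We need families of sets with small overlaps. The next lemma is proved in the Appendix.

**Lemma 6.** *Let $Q\ge4$, $N'\ge Q$ and $|A|$ be powers of two, with $|A|\ge6Q^2\ln N'$. There are subsets $A_1,\dots,A_{N'}$ of $A$, each of size $|A|/Q$, that cover every point of $A$ equally often and satisfy $U_{A_j}(A_i)\le2/Q$ for $i\ne j$.*

**Lemma 7.** *Suppose there is a $(t,N,\gamma)$-simplex with gap $g$. Let $Q\ge4$ and $N'\ge Q$ be powers of two. Let $r\ge1$ and $1\le t'<t$ be integers such that*
$$N\ge6Q^{r+1}\ln N'\qquad\text{and}\qquad s_{t'}\cdots s_{t-1}\ge N'.$$
*Then there is a $(t',N',\gamma(1-2/Q))$-simplex with gap at most $g/r$.*

*Proof.* Define random sets $[N]=A^0\supset A^1\supset\dots\supset A^r$ as follows. Given $A^l$, apply Lemma 6 to it, and let $A^{l+1}$ be one of the $N'$ resulting subsets, chosen uniformly. The lemma applies because $|A^l|\ge N/Q^{r-1}\ge6Q^2\ln N'$ for $l<r$.

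The covers are even, so $\mathsf E\,U_{A^r}=U_{[N]}$. By convexity, $\mathsf E\,\Phi(U_{A^r})\le\frac1N\sum_iv_t(\mu_i)$. The $r$ expected increments of $\Phi(U_{A^l})$ therefore sum to at most $g$. Hence there is a set $A$, with subsets $A_1,\dots,A_{N'}$ as in Lemma 6, such that
$$\frac1{N'}\sum_i\Phi(U_{A_i})-\Phi(U_A)\le\frac gr.\tag{5}$$

Choose distinct values $z^1,\dots,z^{N'}$ of the string $(Z_{t'},\dots,Z_{t-1})$. Let $\mu'_i$ be the law under which this string equals $z^i$ and $(Z_t,\dots,Z_T)$ has law $|A_i|^{-1}\sum_{l\in A_i}\mu_l$.

By the equality in (4), $v_{t'}(\mu'_i)=\Phi(U_{A_i})$. The uniform mixture of the $\mu'_i$ has marginal $|A|^{-1}\sum_{l\in A}\mu_l$, so by the inequality in (4) its value is at least $\Phi(U_A)$. By (5), the new laws have gap at most $g/r$.

It remains to supply the decision problems. Put $a'=a+2\gamma/Q$. It lies in $[0,1]$, because $a$ and $a+\gamma$ are values of decision problems. For $I\subseteq[N']$, let $D'_I$ offer at date $t$ a choice between the sure payoff $a'$ and any one of the problems $D_{A_i}$, $i\in I$.

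A decision maker who has seen $z^j$ values $D_{A_j}$ at $a+\gamma$, and every other $D_{A_i}$ at no more than $a'$. She therefore obtains $a+\gamma$ if $j\in I$, and $a'$ otherwise. Thus
$$w\Big(D'_I,\sum_j\alpha_j\mu'_j\Big)=a'+\gamma(1-2/Q)\,\alpha(I).\qquad∎$$

*Proof of the lower bound in Theorem 1.* Let $Q$ be the power of two in $[4T,8T)$, and let $N_t$ be the largest power of two not exceeding $s_t$.

Let $t_0$ be the smallest date such that $s_{t_0},\dots,s_T$ are all at least $Q^{16}$. If there is no such date, let $t_0=T$. In either case, balance implies that $s_1,\dots,s_{t_0-1}$ are bounded by a number depending only on $T$.

For $t>t_0$, put $r_t=\lceil\frac14\log_Qs_t\rceil$. Using balance, $Q^2\ge12$ and $s_t^{1/4}\ge Q^4$, we get
$$\frac{N_t}{6\ln N_{t-1}}\ge\frac{\sqrt{s_t}}{12}\ge Q^2s_t^{1/4}\ge Q^{r_t+1}.$$
Start from the outcome simplex of size $N_T$, whose gap is at most the stakes $W$. Apply Lemma 7 for $t=T,\dots,t_0+1$, with $t'=t-1$, $N'=N_{t-1}$ and $r=r_t$.

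The result is a $(t_0,N_{t_0},\gamma)$-simplex with $\gamma\ge1-2T/Q\ge1/2$ and gap at most $W/\prod_{t>t_0}r_t$. Since $\varepsilon\le1/16$, Lemma 5 gives
$$W\ge\frac{\log_2N_{t_0}}{512\,\varepsilon^2}\prod_{t>t_0}\frac{\ln s_t}{4\ln Q}.$$
The missing factors $\ln s_t$, $t<t_0$, are absorbed into $c_T$. ∎

**Information rents.** The proof uses the stakes only to bound the gap of the outcome simplex. The same lower bound therefore applies to the average expected pay of experts who know the outcome from the start, minus the expected pay of an expert who has the uniform prior on those outcomes and learns nothing. The price cannot be hidden in large payments that are rarely made.

## 5 Extensions: audits, long horizons and unrestricted signals

### 5.1 Audits

Chambers and Lambert (2014, Section 7) note that elicitation can only become easier when some of the expert's information is observable. We can now say by how much.

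Let $\mathcal U\subseteq\{1,\dots,T-1\}$ index the signals that remain private. Allow $\Pi$ to depend on all the other signals, which are audited at the end. Clients still see only the messages. Let $\Gamma_{\mathcal U}$ be the resulting price.

**Theorem 2.** *Let $0<\varepsilon\le1/16$.*

*(a) For all $T$ and all alphabets, $\Gamma_\varnothing\le C\varepsilon^{-2}\sum_t\ln s_t$, where $C$ is an absolute constant.*

*(b) If all alphabets have size $s$ and $|\mathcal U|=k$, then, with positive constants depending only on $T$,*
$$c_T\,\frac{(\ln s)^{k+1}}{\varepsilon^2}\le\Gamma_{\mathcal U}\le C_T\Big(\ln\frac1\varepsilon\Big)^{2k}\frac{(\ln s)^{k+1}}{\varepsilon^2}.$$

*Proof.* Write $\mathcal U=\{u_1<\dots<u_k\}$, and put $u_0=0$ and $u_{k+1}=T$. Let block $i$ consist of the dates $u_{i-1}+1,\dots,u_i$.

For the upper bounds, form a reduced model with $k+1$ dates, one at the start of each block. For $i\le k$, its $i$th signal is the string of signals indexed by block $i$. Its outcome is $X'=(Z_t)_{t\notin\mathcal U}$.

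Every signal that arrives between two dates of the same block is part of $X'$. A decision problem therefore becomes a problem of the reduced model, with the same value. An action in the reduced problem is a plan for one block, contingent on those signals.

Run an $(\varepsilon/2)$-reliable protocol for the reduced model. In addition, ask the expert to announce each audited interim signal when he receives it, and pay him $2/\varepsilon$ if all announcements prove correct. Losses in the two parts add. So a strategy with loss at most $1$ has loss at most $1$ in the reduced protocol, and it makes a false announcement with probability at most $\varepsilon/2$.

The client chooses plans by her reduced policy and carries them out using the announcements. Her regret is at most $\varepsilon$. In case (a), the reduced model has one date and $\prod_ts_t$ outcomes. In case (b), its alphabets have size at most $s^T$. Proposition 1 gives both upper bounds.

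For the lower bound, restrict attention to experts whose audited interim signals take their default values. They learn nothing within a block, so the messages of a block can be treated as one message. Restrict also to clients who act only at the last date of each block. We obtain an $\varepsilon$-reliable protocol for $k+1$ dates with no audits, to which Theorem 1 applies. ∎

### 5.2 Long horizons

Privacy is costly even when every alphabet is as small as possible.

**Theorem 3.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, if the outcome and all signals are binary, then for all $T\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
$$\frac c{\varepsilon^2}\exp\Big(\frac{cT}{\ln T}\Big)\le\Gamma(2,\dots,2;\varepsilon)\le\frac1{\varepsilon^2}\Big(C\ln\frac T\varepsilon\Big)^{2T}.$$

With audits, the price in the same environment is $O(T/\varepsilon^2)$. Our proof gives $\varepsilon_0=2^{-51}$, which we have not tried to improve. It starts from a large simplex built on two outcomes.

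**Lemma 8.** *If $N\ge2$ is a power of two and $s_t\cdots s_{T-1}\ge2N$, there is a $(t,N,1/(108N^2))$-simplex.*

*Proof.* Use two outcomes, labeled $0$ and $1$. For $j\in[2N]$, let $\beta_j=\sqrt{j/(2N+1)}$. These numbers are at least $\zeta=1/(6N)$ apart.

Encode $j$ in the string $(Z_t,\dots,Z_{T-1})$. Under $\mu_i$, let $j$ equal $i$ or $2N+1-i$ with equal probabilities, and let $X=1$ with conditional probability $\beta_j$. Then $\beta_j^2$ has mean $1/2$ under every $\mu_i$.

In the problem $D_A$, the client chooses $l\in[2N]$ at date $T$ and receives
$$\tfrac13\big(1+2\beta_lX-\beta_l^2+\zeta^2\chi_A(l)\big)\in[0,1],$$
where $\chi_A(l)$ is the indicator that $\min(l,2N+1-l)\in A$. Given $j$, her expected payoff is
$$\tfrac13\big(1+\beta_j^2-(\beta_j-\beta_l)^2+\zeta^2\chi_A(l)\big),$$
which is maximized at $l=j$. The value under $\sum_i\alpha_i\mu_i$ is therefore $\frac12+\frac13\zeta^2\alpha(A)$. ∎

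*Proof of Theorem 3.* The upper bound follows from Proposition 1. For bounded $T$, the lower bound follows from Lemma 5 and the outcome simplex, so assume $T$ is large.

Let $Q_j$ be the power of two in $[16j^2,32j^2)$, and let $N_j=Q_j^5$. Since $N_1=2^{20}$, Lemma 8 gives a $(T-21,N_1,\gamma_1)$-simplex with $\gamma_1\ge2^{-47}$.

We have $Q_{j+1}\le8Q_j$ and $Q_j\ge16$, so $Q_j^2\ge30\ln Q_{j+1}$. This says that $N_j\ge6Q_j^3\ln N_{j+1}$. We may therefore apply Lemma 7 for $j=1,2,\dots$, with $Q=Q_j$, $N'=N_{j+1}$ and $r=2$.

Application $j$ halves the bound on the gap and uses $\log_2N_{j+1}\le25+10\log_2(j+1)$ dates. The horizon thus allows $k\ge c'T/\ln T$ applications, for an absolute constant $c'>0$. Because $\sum_j2/Q_j\le\sum_j1/(8j^2)<1/2$, the final simplex has $\gamma\ge2^{-48}$.

For $\varepsilon\le2^{-51}$, Lemma 5 shows that the stakes are at least $2^k\gamma^2/(128\varepsilon^2)$. ∎

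### 5.3 Unrestricted signals

Finally, let $\Gamma_\infty(T,n;\varepsilon)$ be the price when one protocol must serve experts with arbitrary Polish signal spaces. Put $\operatorname{tow}_0(x)=x$ and $\operatorname{tow}_{k+1}(x)=\exp(\operatorname{tow}_k(x))$.

**Theorem 4.** *Fix $T\ge3$ and $n\ge2$. There is $c>0$ such that, for all sufficiently small $\varepsilon$,*
$$\operatorname{tow}_{T-3}\big(c\,\varepsilon^{-1/2}\big)\le\Gamma_\infty(T,n;\varepsilon)\le\operatorname{tow}_{T-3}\big(\varepsilon^{-9nT}\big).$$
*The upper bound is attained by a strategyproof protocol.*

*Proof.* Throughout, $\varepsilon$ is small in terms of $T$ and $n$.

For the lower bound we may take finite interim alphabets as large as we wish. Let $N_{T-1}$ be the largest power of two with $108\cdot2^{T+1}N_{T-1}^2\,\varepsilon\le1$. It is of order $\varepsilon^{-1/2}$. Lemma 8 gives a simplex of this size at date $T-1$.

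Let $N_{t-1}$ be the largest power of two not exceeding $\exp(N_t/96)$. Apply Lemma 7 one date at a time, with $Q=4$ and $r=1$. After $T-2$ applications we have a $(1,N_1,\gamma)$-simplex with $\gamma\ge8\varepsilon$. By Lemma 5, the stakes are at least $\frac12\log_2N_1$.

The numbers $x_t=N_t/200$ satisfy $x_{t-1}\ge e^{2x_t}/400\ge e^{x_t}$. Hence $\log_2N_1\ge x_2\ge\operatorname{tow}_{T-3}(x_{T-1})$, and the lower bound follows.

For the upper bound, take $J=1$ and $\theta=\varepsilon/(8T^2)$. Put $H_1=\varepsilon^{-3n}$ and $H_{k+1}=\exp(H_k^2)$. The last-date menu has at most $H_1$ elements. Given a menu of order $k$ with at most $H_k$ elements, apply Lemma 4(c) with $s=H_k$. The new menu has at most $(1+8h(H_k)/\delta)^{H_k}\le H_{k+1}$ elements.

The menus of orders $1,\dots,T$ are then $\varepsilon/(4T)$-accurate on all trees. Each of the $T-1$ steps multiplies the payoff bound by $40h(H_k)/\theta^2$. This is at most $H_{T-2}^3$, because $h(H_k)\le2+H_{T-2}^2$ for $k\le T-1$ and $H_{T-2}\ge\varepsilon^{-6}$.

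The proof of Lemma 1 does not use finiteness of the signals, so it gives a protocol with stakes at most $H_{T-2}^{3T}$. Since $H_{k+1}^{3T}\le\exp(H_k^{3T})$, this is at most $\operatorname{tow}_{T-3}(H_1^{3T})$. ∎

## 6 Related literature

The closest work is Chambers and Lambert (2014, 2021). The model, the menus of menus and their algebra, and the existence of strategyproof protocols are theirs. They also prove that scoring rules placed back to back cannot be strategyproof (2014, Proposition 5). Our codes are consistent with that result. The score is applied to a distorted codeword, and the administrator carries out the distortion on the expert's behalf.

For one date our bounds are essentially known. The convex description of scoring rules goes back to Savage (1971), and Lemma 2 is a variant of the logarithmic score and Pinsker's inequality. Bao and Takatsu (2025) establish the optimality of the square-root rate for a broad class of static rules. The martingale reasoning in Lemma 5 is that of Pisier (1975), and Neyman (2013) identifies the role of entropy in bounding the variation of beliefs. The contribution here is the interaction between dates, in Lemmas 4 and 7.

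Boutilier (2012), Wüthrich, York and Parkes (2023) and Cowgill (2026) study forecasters with an interest in a given static decision. Kleinberg et al. (2023) ask for forecasts that serve all decision makers at once when outcomes are public. Li and Libgober (2023) design bounded dynamic rewards that induce a forecaster to learn, with a known learning technology.

Eső and Szentes (2017) give conditions under which the privacy of information received after contracting costs a principal nothing. Our objective is different, and Theorem 2 reaches the opposite conclusion for it. Stacking incentives on successively smaller scales is familiar from Abreu and Matsushima (1992). Our lower bounds show that, in dynamic elicitation, no protocol avoids the resulting compounding.

The metric $d_k$ is a nested distance (Pflug and Pichler, 2012; Bartl, Beiglböck and Pammer, 2021). Beiglböck and Zona (2025) prove a Pinsker inequality for an adapted distance between laws of observed paths, which corresponds to the audited case. Our lower bounds do not involve this metric and are stated directly in terms of regret.

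Several tools are borrowed. The codes adapt entropy-constrained quantization (Chou, Lookabaugh and Gray, 1989) and successive refinement (Equitz and Cover, 1991). Bounding a transport distance through nested partitions is standard; see Weed and Bach (2019). Lemma 6 gives a set design of the kind used by Nisan and Wigderson (1994).

## 7 Conclusion

Dynamic beliefs can always be elicited with strict incentives, but the incentives can be made strong only at a price that compounds over time. For a fixed horizon and balanced alphabets, each private signal multiplies that price by its capacity. The reason is that an expert can ignore a private signal. The reward for foreseeing the signal must therefore fit inside the reward for knowing what it reveals.

The results also indicate what a designer can do. With equal alphabets, each audited signal removes a factor of order $\ln s$, and a protocol built for one known decision problem avoids the product altogether.

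Some questions remain open. We do not know whether the powers of $\ln(1/\varepsilon)$ in Theorems 1 and 2 are necessary, or the exact exponents in Theorems 3 and 4. It would also be useful to know which natural classes of decision problems, such as optimal stopping problems, can be served at a price polynomial in the horizon.

## A Appendix: Additional proofs

### A.1 Proof of Lemma 2

The first term of $R$ lies in $[0,\ln(1+s)]$. The second lies in $[0,1]$, because $\ln(1+x)\le x$.

Put $f=\rho+1/s$ and $g=\nu+1/s$. We have $\sum_y\rho(y)R(\nu,y)=\sum_yf(y)\ln(s\,g(y))$, and $f$ and $g$ have the same sum. Taylor's formula for $x\ln x$ then gives
$$K(\rho,\nu)=\sum_y\Big(f\ln\frac fg-f+g\Big)\ge\sum_y\frac{(f-g)^2}{2\max(f,g)}\ge0 .$$
If $|A|\le s$, then $\sum_{y\in A}\max(f,g)\le\rho(A)+\nu(A)+1\le3$. By the Cauchy–Schwarz inequality,
$$|\rho(A)-\nu(A)|\le\sqrt{6K(\rho,\nu)}.$$
This holds for every $\rho$, with no restriction on its support.

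If $\rho$ is supported on at most $s$ points, the set $A=\{\rho>\rho'\}$ has at most $s$ points, and $\mathrm{TV}(\rho,\rho')=\rho(A)-\rho'(A)$. Apply the last display to $\rho$ and to $\rho'$, and add. ∎

### A.2 Proof of Lemma 3

For $j=J,J-1,\dots,0$ in turn, and for each prefix $c$ of length $j$, match as much of the remaining mass of $\rho$ and $\rho'$ as possible among the words that begin with $c$. After round $0$, all mass is matched.

After round $j$, the mass matched within $c$ is $\min(\rho_j(c),\rho'_j(c))$, and one of the two distributions has no mass left there. So no later round matches two words that both begin with $c$. The prefixes of length $j$ therefore agree with probability
$$\sum_c\min(\rho_j(c),\rho'_j(c))=1-\mathrm{TV}(\rho_j,\rho'_j).\qquad∎$$

### A.3 Proof of Lemma 6

Draw $N'/Q$ independent uniformly random partitions of $A$ into $Q$ labeled cells of equal size. Let $A_1,\dots,A_{N'}$ be all the cells. Every point is covered $N'/Q$ times, and cells of the same partition are disjoint.

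For cells of different partitions, $|A_i\cap A_j|$ is hypergeometric with mean $m=|A|/Q^2\ge6\ln N'$. By Hoeffding (1963, Theorem 4), the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Hence $\mathsf E\,2^{|A_i\cap A_j|}\le(1+1/Q)^{|A|/Q}\le e^m$. By Markov's inequality,
$$\Pr\big(|A_i\cap A_j|\ge2m\big)\le(e/4)^m\le e^{-m/3}\le(N')^{-2}.$$
There are fewer than $(N')^2$ pairs. With positive probability, every intersection therefore has size less than $2m=(2/Q)\,|A_j|$. ∎
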